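\documentclass[pre,aps,notitlepage]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{hyperref}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Relaxation spectrum of a Metropolis walk in a box with long uniform jumps,
from a single phase equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A particle in the box $[-1,1]$ attempts jumps drawn uniformly from $[-a,a]$, and stays in place when a jump would take it outside. Chepelianskii, Majumdar, Schawe and Trizac described the spectrum of this dynamics for $a\ge 2/3$. They found that the number of relaxation eigenmodes above the continuum drops from two to one at $a=1$, through an exponentially small gap, while a Rydberg-like series of negative eigenvalues collapses to zero. Their derivation combines five coupled differential equations, Legendre functions, numerical root finding and computer algebra. We give an elementary proof on the same range $a\ge2/3$. For $a<2$, the primitive of an eigenmode obeys one Sturm--Liouville equation on $[0,a/2]$. For $a<1$, the monotonicity of its phase counts the eigenvalues, and one iteration of a Riccati equation gives the expansion of the gap as $a\to1$. We correct the sign of the last printed term of that expansion.
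\end{abstract}
\maketitle

\section{Introduction}

The Metropolis algorithm \cite{Metropolis} samples a distribution by a random walk in which some moves are refused. Its speed is governed by the spectrum of the Master equation. For a continuous variable, the refused moves produce a continuum in this spectrum, in addition to the eigenvalues. Small jumps have been treated by micro-local methods \cite{DLM}, and finite jumps numerically \cite{DN}. There are also general criteria for the existence of eigenvalues of a convolution plus a multiplication operator \cite{BPZ}. It was shown in Ref.~\cite{MC2022} that an eigenvalue can merge with the continuum as the jump length grows, after which the error localizes where rejection is most likely. The consequences for optimal sampling are studied in Ref.~\cite{Patron}.

Chepelianskii, Majumdar, Schawe and Trizac \cite{CMST} described such a merging analytically, for uniform jumps of range $a\ge2/3$ in the box $[-1,1]$. Their main result concerns the number ${\cal N}$ of relaxation eigenvalues above the top $1/2$ of the continuum. It equals $1$ for $1\le a<2$ and $2$ for $2/3\le a<1$. As $a\to1^-$, the second eigenvalue approaches $1/2$ like $(1-a)\exp[-1/(2(1-a))]$, and two series of negative eigenvalues tend to zero with a common Rydberg law. To obtain this, they differentiate the eigenvalue equation, in the spirit of Antal and Redner \cite{AR}, solve for five functions on five intervals, and match the solutions. The roots of the resulting equations, which contain Legendre functions, are counted numerically. The gap is expanded by computer algebra. We know of no other derivation.

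Here we prove these results by hand. We keep from Refs.~\cite{AR,CMST} the idea of relating points a distance $a$ apart, but apply it to the primitive of the eigenmode. This leaves one Sturm--Liouville equation, the same on both sides of the transition, and the classical phase method of Pr\"ufer \cite{Prufer,Teschl} applies. No property of Legendre functions is needed.

The reduction is made in section \ref{sec:setup}. Section \ref{sec:large} treats $a\ge1$ and section \ref{sec:small} treats $2/3\le a<1$. The results are collected as a theorem in section \ref{sec:summary}, before the conclusion in section \ref{sec:conclusion}. The appendix deals with eigenvalues inside the continuum. Equation numbers of Ref.~\cite{CMST} refer to its arXiv version of March 2023.

\section{The setup: from the Master equation to a Sturm--Liouville problem}
\label{sec:setup}

\subsection{The dynamics and its continuum}

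The density of the walker evolves as $P_{n+1}=TP_n$, where
\begin{equation}
Tf(x)=\frac1{2a}\int_{\max(-1,x-a)}^{\min(1,x+a)}f(y)\,dy+R(x)f(x),
\qquad
R(x)=\frac{(a-1+x)_++(a-1-x)_+}{2a}.
\label{eq:T}
\end{equation}
Here $R$ is the rejection probability and $t_+=\max(t,0)$. The operator $T$ is self-adjoint on $L^2(-1,1)$, preserves integrals, and commutes with $x\to-x$. Since
$\langle f,f-Tf\rangle=\frac1{4a}\iint_{|x-y|<a}[f(x)-f(y)]^2\,dx\,dy$,
its largest eigenvalue is $1$, and is simple. All other eigenfunctions $\Psi$ have zero mean. We may take them real, with a parity $p=\pm1$ defined by $\Psi(-x)=p\Psi(x)$.

The integral term in Eq.~\eqref{eq:T} is compact. By Weyl's theorem, a compact perturbation does not change the essential spectrum of a self-adjoint operator \cite{RS}. The essential spectrum of $T$ is therefore $R([-1,1])$, which we call the continuum.

In the rest of this section $2/3\le a<2$. We set
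\begin{equation}
\epsilon=|1-a|\le\frac a2,\qquad \mu=2a\lambda+1-a,\qquad
D(x)=2a[\lambda-R(x)]=\mu-\max(|x|,\epsilon).
\end{equation}
The continuum corresponds to $\epsilon\le\mu\le1$, and its top $\lambda=1/2$ to $\mu=1$. We call $[-\epsilon,\epsilon]$, where $R$ is constant, the plateau.

\subsection{The equation for the primitive}
\label{sec:reduction}

Let $\Psi$ have zero mean and parity $p$. Put $F(x)=\int_{-1}^x\Psi$, extended by zero outside the box, so that $F(-x)=-pF(x)$. The equation $T\Psi=\lambda\Psi$ reads
\begin{equation}
D(x)F'(x)=Q(x)\quad\text{for }|x|<1,\qquad\text{where } Q(x)=F(x+a)-F(x-a).
\label{eq:FQ}
\end{equation}
Identities involving derivatives are meant almost everywhere.

Now let $|x|\le a/2$. Because $3a/2\ge1$, we have $F(x\pm2a)=0$, and hence $Q(x\pm a)=\mp F(x)$. With the convention $1/D=0$ outside the box, this gives
\begin{equation}
F'(x\pm a)=\mp\frac{F(x)}{D(x\pm a)},\qquad |x|\le a/2 .
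\label{eq:shift}
\end{equation}
Differentiating $Q$ then closes the system:
\begin{equation}
DF'=Q,\qquad Q'=-WF,\qquad W(x)=\frac1{D(a+x)}+\frac1{D(a-x)},\qquad 0\le x\le \frac a2 .
\label{eq:SL}
\end{equation}
Parity and $Q(a/2)=-F(-a/2)$ supply the boundary conditions
\begin{equation}
F(0)=0\ \text{ if }p=+1,\qquad Q(0)=0\ \text{ if }p=-1,\qquad Q(a/2)=pF(a/2).
\label{eq:BC}
\end{equation}
By parity and Eq.~\eqref{eq:shift}, the restriction of $F$ to $[0,a/2]$ determines $\Psi$. Outside the continuum, $1/D$ and $W$ are bounded, so there is at most one eigenfunction of each parity, up to a factor.

{\em Conversely}, let $\mu\notin[\epsilon,1]$, and suppose that $p=-1$ or $a<1$. Then every nonzero solution of Eqs.~(\ref{eq:SL},\ref{eq:BC}) comes from an eigenfunction of zero mean. To see this, extend it to $[-a/2,a/2]$ by parity. Extend $F$ continuously to the line by Eq.~\eqref{eq:shift}, keeping it constant on each side of the box, and put $\Psi=F'$. Consider
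\[
2a(T-\lambda)\Psi(x)=F(x+a)-F(x-a)-D(x)F'(x).
\]
On $[-a/2,a/2]$ this has zero derivative, so it equals a constant $c$. The boundary conditions at $\pm a/2$ give $c=F(1)=-F(-1)$. By Eq.~\eqref{eq:shift}, the expression equals $F(1)$ for $x>a/2$ and $-F(-1)$ for $x<-a/2$. Thus $2a(T-\lambda)\Psi=c$ on the whole box, and $\int\Psi=2c$. If $p=-1$, this forces $c=0$. Otherwise, integration gives $2a(1-\lambda)c=c$, that is $(\mu-a)c=0$. For $a<1$ the value $\mu=a$ lies in $[\epsilon,1]$, so again $c=0$.

\subsection{The solutions outside the plateau}

On $[\epsilon,a/2]$ we have $D=\mu-x$ and $W=1/(\mu-a+x)$. For $\mu\notin[\epsilon,1]$, the solutions of Eq.~\eqref{eq:SL} that obey the boundary condition at $a/2$ are the multiples of
\begin{align}
(F,Q)&=(\mu-a+x,\ \mu-x) && (p=+1),\label{eq:outS}\\
(F,Q)&=(g(-u),\ -g(u)) && (p=-1),\label{eq:outA}
\end{align}
where
\begin{equation}
u=\frac{a-2x}{2\mu-a}\in(-1,1),\qquad g(u)=1-(1+u)\artanh u .
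\end{equation}
The first is checked at sight, and solves Eq.~\eqref{eq:SL} for every $\mu$. The second follows from $(1-u)g'(u)=-g(-u)$.

\section{Large jumps ($a\ge1$)}
\label{sec:large}

\subsection{The case $a\ge2$}

Here $Tf=(1-1/a)f+\frac1{2a}\int f$. Every function of zero mean is an eigenfunction, with eigenvalue $1-1/a$.

\subsection{The case $1\le a<2$: one mode above the continuum}
\label{sec:one}

Let $\mu\notin[\epsilon,1]$. Since $a\ge1$, every eigenmode has $Q(0)=F(a)-F(-a)=0$. A symmetric mode also has $F(0)=0$, so it vanishes identically.

For $p=-1$, note that $W=0$ on the plateau. The condition $Q(0)=0$ is then equivalent to $Q(\epsilon)=0$, that is, to $g(u)=0$ at $u=(2-a)/(2\mu-a)$. Now $g\ge1$ on $(-1,0]$, and $g$ decreases from $1$ to $-\infty$ on $[0,1)$. It has a single zero $1/\nu$, which defines the constant $\nu\simeq1.77187$ of Ref.~\cite{CMST}. Hence there is exactly one relaxation eigenvalue outside the continuum,
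\begin{equation}
\lambda_1=\frac12+\frac{(\nu-1)(2-a)}{4a}.
\label{eq:lambda1}
\end{equation}

For $a>1$, Eq.~\eqref{eq:T} also shows that any function of zero mean which takes a single value outside the plateau has eigenvalue $1-1/a$. The appendix shows that the continuum carries no other eigenfunction.

\subsection{Localization of symmetric densities for $1\le a<2$}
\label{sec:loc}

Symmetric densities have no mode above the continuum to relax to. Their decay was obtained in Ref.~\cite{CMST} from an ansatz. It can be computed exactly, as follows; the spectral results do not depend on this subsection.

Let $P_0$ be symmetric and Lipschitz, let $f_n=P_n-1/2$, and let $F_n$ be the primitive of $f_n$ as above. On the plateau, $f_n=(1-1/a)^nf_0$. For $\epsilon\le x\le1$,
\begin{equation}
2af_{n+1}(x)=(x+a-1)f_n(x)+F_n(a-x).
\label{eq:evol}
\end{equation}
Let $\bar f_n(x)=[F_n(x)-F_n(a-x)]/(2x-a)$ be the average of $f_n$ between $a-x$ and $x$. Averaging Eq.~\eqref{eq:evol}, with one integration by parts, gives $2a\bar f_{n+1}(x)=(x+a-1)\bar f_n(x)+F_n(a-x)$. Subtracting the two equations, and then differentiating the definition of $\bar f_n$, we find
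\begin{equation}
f_n-\bar f_n=R^nv,\qquad
\bar f_n'(x)=\frac{R(x)^nv(x)+R(a-x)^nv(a-x)}{2x-a},\qquad v=f_0-\bar f_0 .
\label{eq:exact}
\end{equation}
Together with $\bar f_n(1)=-F_n(\epsilon)/(2-a)=(1-1/a)^n\bar f_0(1)$, this solves the dynamics. The combination ``value minus average'' is borrowed from the Laplacian eigenvectors of threshold graphs \cite{Merris,DHJ}.

The ratio $v(y)/(2y-a)$ is bounded and equals $v(1)/(2-a)+O(1-y)$. For $x\ge a/2$ we integrate $\bar f_n'$ over $[x,1]$, where $R(a-y)^n$ is exponentially smaller than $2^{-n}$. For $x<a/2$ we use $\bar f_n(x)=\bar f_n(a-x)$. Uniformly on $[\epsilon,1]$, this gives
\begin{equation}
f_n(x)=v(x)R(x)^n-\frac{a\,v(1)}{(2-a)n}\left[2^{-n}-R(x)^n-R(a-x)^n\right]+O(2^{-n}n^{-2}).
\end{equation}
Suppose that $v(1)\neq0$, which means that $P_0(1)$ differs from the average of $P_0$ over $[a-1,1]$. Then $f_n(x)/f_n(1)\to0$ for $|x|<1$, and $f_n(1-t/n)/f_n(1)\to e^{-t/a}$ for $t\ge0$. This is the localization at the walls described by Eqs.~(30,31) of Ref.~\cite{CMST}.

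\section{Smaller jumps ($2/3\le a<1$)}
\label{sec:small}

Now $\epsilon=1-a$ and the continuum is $0\le\lambda\le1/2$. On the plateau, Eq.~\eqref{eq:SL} becomes
\begin{equation}
hF''+\frac{2\xi}{\xi^2-x^2}\,F=0,\qquad h=\mu-\epsilon=2a\lambda,\qquad \xi=\mu-a<h .
\label{eq:plateau}
\end{equation}
Let $F$ be its odd solution if $p=+1$, and its even solution if $p=-1$. By Eqs.~(\ref{eq:outS},\ref{eq:outA}), a number $\lambda\notin[0,1/2]$ is a relaxation eigenvalue of parity $p$ if and only if
\begin{equation}
(\xi+\epsilon)F'(\epsilon)=F(\epsilon)\quad(p=+1),\qquad
h\,g(-u)F'(\epsilon)=-g(u)F(\epsilon)\quad(p=-1),
\label{eq:secular}
\end{equation}
with $u$ taken at $x=\epsilon$. These are Eqs.~(48) and (47) of Ref.~\cite{CMST}, in whose notation $\Phi_0=F'$, $\Phi_2=-F/(\xi-x)$ and $r_\lambda(x)\propto g'(x/w_\lambda)$. Multiplying Eq.~\eqref{eq:plateau} by $\xi^2-x^2$ and differentiating shows that $\Psi=F'$ obeys Legendre's equation in $x/\xi$, with index given by $\sigma(\sigma+1)=2\xi/h$. This recovers the eigenfunctions found there, but we shall not use it.

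\subsection{Counting the eigenvalues with a phase}
\label{sec:count}

Write $F=r\sin\theta$ and $Q=r\cos\theta$. Equation \eqref{eq:SL} gives
\begin{equation}
\theta'=\frac{\cos^2\theta}{D}+W\sin^2\theta .
\label{eq:phase}
\end{equation}
Let $\theta_p$ be the solution with $\theta_+(0)=0$ or $\theta_-(0)=\pi/2$. For both parities, the eigenvalue condition \eqref{eq:BC} is
\begin{equation}
\Theta_p(\lambda)\equiv\theta_p(a/2)-\theta_p(0)\ \in\ \frac\pi4+\pi\mathbb Z .
\label{eq:quant}
\end{equation}
We use the comparison principle for scalar differential equations \cite{Teschl}: distinct solutions do not meet, and strictly increasing the right-hand side strictly increases the solution with a given initial value. On each of the half-lines $\lambda<0$ and $\lambda>1/2$, the coefficients $1/D$ and $W$ have the sign of $\lambda$, decrease strictly with $\lambda$, and tend to zero at infinity. Therefore {\em on each half-line, $\Theta_p$ is continuous, strictly decreasing, and tends to zero at infinity}. It remains to find its range.

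{\em Below the continuum.} On the plateau $F''=-(W/h)F$, and $W/h\ge2/(\xi h)\to+\infty$ as $\lambda\to0^-$. By Sturm comparison with a sine, the number of zeros of $F$ diverges. Since $\theta_p$ decreases with $x$, it follows that $\Theta_p\to-\infty$. For each parity and each $j=0,1,\dots$, there is thus exactly one negative eigenvalue $\lambda_j^{(p)}$ with
\begin{equation}
\Theta_p(\lambda_j^{(p)})=\frac\pi4-(j+1)\pi .
\label{eq:levels}
\end{equation}
These eigenvalues increase to $0$ with $j$, and there are no other negative ones.

{\em Above the continuum.} We first note that
\begin{equation}
\text{if }0<y\le\min(\xi,\epsilon),\text{ a solution }F\in C^1[-y,y]\text{ of Eq.~\eqref{eq:plateau} with }F(\pm y)=0\text{ is zero.}
\label{eq:nozero}
\end{equation}
Indeed, $M=\sup|F''|$ is finite by Eq.~\eqref{eq:plateau}, and $|F(x)|\le M(y^2-x^2)/2$. Equation \eqref{eq:plateau} then gives $M\le(\xi/h)M$, so $M=0$.

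For $\lambda>1/2$ we have $\xi>\epsilon$. By parity and \eqref{eq:nozero}, $F$ has no zero in $(0,\epsilon]$, so $\theta_p(\epsilon)<\pi$. The components of the solution \eqref{eq:outS} are positive. Its phase, shifted by $\pi$, thus exceeds $\pi$ at $\epsilon$ and equals $5\pi/4$ at $a/2$. As $\theta_p$ stays below it, $0<\Theta_p<5\pi/4$. Only the level $\pi/4$ of Eq.~\eqref{eq:quant} is available.

This level is reached. Suppose instead that $\Theta_p<\pi/4$ for all $\lambda>1/2$. For $1/2<\lambda\le1$ and $\epsilon/2\le x\le\epsilon$, the phase $\theta_p$ would lie between $3\pi/4$ and its positive value at $x=\epsilon/2$, $\lambda=1$. Then $\sin^2\theta_p$ would be bounded away from zero. But $\int_{\epsilon/2}^\epsilon W$ diverges logarithmically as $\lambda\to1/2$, since $\xi\to\epsilon$. By Eq.~\eqref{eq:phase}, $\Theta_p$ would diverge too, a contradiction.

There is therefore exactly one antisymmetric relaxation eigenvalue $\lambda_1$ and one symmetric relaxation eigenvalue $\lambda_2$ above $1/2$, so that ${\cal N}=2$.

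To order them, observe that $\theta_--\pi/2$ starts from $0$ and obeys Eq.~\eqref{eq:phase} with $1/D$ and $W$ exchanged. The exchange adds $(W-1/D)\cos2\theta$ to the right-hand side. At $\lambda=\lambda_2$ this is positive along $\theta_+$, because $0\le\theta_+<\pi/4$ and $W\ge1/D(a-x)>1/D(x)$ for $x<a/2$. Hence $\Theta_-(\lambda_2)>\pi/4$ and $\lambda_1>\lambda_2$.

\subsection{Near $a=1$, $\lambda=0$: the Rydberg series}
\label{sec:rydberg}

Fix $k>0$, take $\lambda=-\epsilon^2/k^2$, and let $\epsilon\to0$. Let $\tilde\theta$ be the phase of $(\gamma F,Q)$, with $\gamma=2\epsilon/k$. Thus $\tan\tilde\theta=\gamma\tan\theta$, and the map $\theta\mapsto\tilde\theta$ is increasing, fixes the multiples of $\pi/2$, and commutes with shifts by $\pi$. On the plateau $h=-2a\epsilon^2/k^2$ and $W=-2+O(\epsilon)$, so
\[
\tilde\theta'=\frac\gamma h\cos^2\tilde\theta+\frac W\gamma\sin^2\tilde\theta=-\frac k\epsilon\,[1+O(\epsilon)].
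\]
Hence $\tilde\theta_p(\epsilon)\to\theta_p(0)-k$.

Let $\phi_p$ be the phase at $x=\epsilon$ of the solution \eqref{eq:outS} or \eqref{eq:outA}, on the branch equal to $\theta_p(0)+\pi/4$ at $a/2$.
\begin{itemize}
\item For $p=+1$, neither component vanishes, so $0<\phi_+<\pi/2$. Since $\tan\phi_+=(\xi+\epsilon)/h$ is of order $\epsilon^{-2}$, we get $\tilde\phi_+\to\pi/2$.
\item For $p=-1$, we have $u\le0$ and $g(u)\ge1$, so $\pi/2<\phi_-<3\pi/2$. At $x=\epsilon$, the quantity $1+u=2h/(2\mu-a)$ is of order $\epsilon^2$. Thus $|\tan\phi_-|\le|g(-u)|=O(|\log\epsilon|)$ and $\tilde\phi_-\to\pi$.
\end{itemize}
In both cases $\tilde\phi_p\to\theta_p(0)+\pi/2$. As solutions of Eq.~\eqref{eq:phase} do not cross, $\Theta_p-\pi/4+(j+1)\pi$ has the sign of $\tilde\theta_p(\epsilon)-\tilde\phi_p+(j+1)\pi$, which tends to $(j+\frac12)\pi-k$. Taking $k$ on either side of $(j+\frac12)\pi$ brackets the root of Eq.~\eqref{eq:levels}. For each fixed $j$ and both parities, we conclude that
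\begin{equation}
\lambda_j^{(p)}\sim-\frac{4(1-a)^2}{\pi^2(2j+1)^2}\qquad(a\to1^-).
\label{eq:rydberg}
\end{equation}
The two parities share this law for a simple reason. In the limit, $F$ is a sine with zero slope at the edge of the plateau, or a cosine with zero value there, and both conditions select the same wavenumbers.

\subsection{Near $a=1$, $\lambda=1/2$: the gap}
\label{sec:gap}

Take $\lambda=\lambda_2$. As $0<\theta_+\le\pi/4$ on $(0,\epsilon]$, we may take $F$ and $F'$ positive there. Set
\[
s=\frac x\xi,\qquad z=\frac\epsilon\xi<1,\qquad\kappa=\frac{2\xi}h,\qquad m(s)=s-\frac{s^2}{F}\frac{dF}{ds}.
\]
Then $m\le s$, and $m/s\to0$ as $s\to0$. Equation \eqref{eq:plateau} becomes the Riccati equation $m'=m^2/s^2+\kappa s^2/(1-s^2)$. Its integral form and the condition \eqref{eq:secular} read
\begin{equation}
m(s)=\kappa A(s)+\int_0^s\frac{m(t)^2}{t^2}\,dt,\qquad m(z)=\frac z{1+z},\qquad A(s)=\artanh s-s .
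\label{eq:riccati}
\end{equation}

One bound controls all the errors. From $0\le m\le s$ we get $(m/s)'\le\kappa s/(1-s^2)\le\kappa/(1-s)$, so
\begin{equation}
m(s)\le\kappa s\,\ell(s),\qquad\ell(s)=-\log(1-s).
\label{eq:bound}
\end{equation}
At $s=z$ this gives $\kappa\ell(z)\ge1/2$. Also $\kappa z=2\epsilon/h\le3\epsilon$, because $h>a\ge2/3$. Hence $\ell(z)/z\ge1/(6\epsilon)$. As $\epsilon\to0$, it follows that $z\to1$ and that $1-z$ is exponentially small in $1/\epsilon$. Up to exponentially small terms,
\begin{equation}
\frac1\kappa=\frac12+\frac{(1-2\epsilon)z}{2\epsilon}\simeq\frac1{2\epsilon}-\frac12,
\qquad A(z)\simeq\frac12\log\frac2{1-z}-1,\qquad m(z)\simeq\frac12 .
\label{eq:small}
\end{equation}

Equations (\ref{eq:riccati},\ref{eq:bound}) give $0\le m-\kappa A\le\kappa^2s\ell^2$, and so $0\le m^2-\kappa^2A^2\le2\kappa^3s^2\ell^3$. Since $\ell^3$ is integrable on $(0,1)$, we may replace $m$ by $\kappa A$ under the integral:
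\[
m(z)=\kappa A(z)+\kappa^2\int_0^1\frac{A(s)^2}{s^2}\,ds+O(\kappa^3).
\]
The added integral over $[z,1]$ is exponentially small. Expanding the square and putting $s=\tanh t$ in its first term,
\[
\int_0^1\frac{A^2}{s^2}\,ds=\int_0^\infty\frac{t^2\,dt}{\sinh^2t}-2\int_0^1\frac{\artanh s}s\,ds+1=\frac{\pi^2}6-\frac{\pi^2}4+1 .
\]
With Eq.~\eqref{eq:small}, we obtain
\begin{equation}
\log\frac{1-z}2=-\frac1{2\epsilon}-\frac32+\left(4-\frac{\pi^2}3\right)\epsilon+O(\epsilon^2).
\label{eq:logz}
\end{equation}
Finally, $\lambda_2-\frac12=\frac{\xi-\epsilon}{2a}=\frac{\epsilon}{(1-\epsilon)z}\,\frac{1-z}2$. Therefore, as $a\to1^-$,
\begin{equation}
\lambda_2-\frac12=\exp\left(-\frac1{2(1-a)}+\log(1-a)-\frac32+\frac{15-\pi^2}3\,(1-a)+O\big((1-a)^2\big)\right).
\label{eq:gap}
\end{equation}

Equations (\ref{eq:logz},\ref{eq:gap}) agree with Eqs.~(50,51) of Ref.~\cite{CMST}, where $X=1-z$, except for the sign of the terms linear in $1-a$. This appears to be a misprint there. Passing from the first expansion to the second must add $1$ to the linear coefficient, whereas the printed coefficients are $\pi^2/3-4$ and $\pi^2/3-5$. Reversing both signs removes this inconsistency and gives our values.

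\section{Summary of the spectrum}
\label{sec:summary}

Sections \ref{sec:setup}--\ref{sec:small} and the appendix prove the following statement.

\medskip
\noindent{\bf Theorem.} {\em Let $a\ge2/3$. The operator \eqref{eq:T} on $L^2(-1,1)$ has essential spectrum $R([-1,1])$ and the simple eigenvalue $1$. Its other eigenvalues are exactly the following.}

{\bf Range $a\ge2$}: {\em the infinitely degenerate eigenvalue $1-1/a$.}

{\bf Range $1\le a<2$} (${\cal N}=1$): {\em the simple eigenvalue $\lambda_1>1/2$ of Eq.~\eqref{eq:lambda1}, whose mode is antisymmetric, and, if $a>1$, the infinitely degenerate eigenvalue $1-1/a$.}

{\bf Range $2/3\le a<1$} (${\cal N}=2$): {\em the roots of Eq.~\eqref{eq:secular} outside $[0,1/2]$. They consist of two simple eigenvalues $1>\lambda_1>\lambda_2>1/2$, with an antisymmetric and a symmetric mode respectively, and, for each parity, an infinite sequence of negative eigenvalues $\lambda_j^{(p)}$ increasing to $0$, each simple within its parity. As $a\to1^-$, the eigenvalue $\lambda_2$ merges with the continuum according to Eq.~\eqref{eq:gap}, and $\lambda_j^{(p)}$ obeys Eq.~\eqref{eq:rydberg} for each fixed $j$.}
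\medskip

In particular, for $a\ge2/3$ the spectral radius of $T$ on functions of zero mean is at least $1/2$, with equality only at $a=2$.

\section{Conclusion}
\label{sec:conclusion}

For $2/3\le a<2$, the relaxation modes of the walk obey one Sturm--Liouville equation, which makes the transition at $a=1$ easy to see. For $a\ge1$, a symmetric mode would have $F(0)=Q(0)=0$, so there is none above the continuum. For $a<1$, the walls appear as poles of the potential $W$ next to the edges of the plateau. Their logarithmic divergence binds a symmetric mode however small the coupling $\kappa\simeq2(1-a)$ is, and produces the factor $e^{-1/\kappa}$ in the gap.

Two side remarks of Ref.~\cite{CMST}, which are not derived there, are not addressed here: the smoothness of $\lambda_1$ across $a=1$, and localization beyond the setting of section \ref{sec:loc}. For $a<2/3$, the points $x\pm2a$ can fall inside the box, and the reduction no longer closes.

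\appendix
\section{Eigenvalues inside the continuum}

Let $2/3\le a<2$ and $\epsilon\le\mu\le1$, and let $\Psi\in L^2$ solve $T\Psi=\lambda\Psi$ with parity $p$. We show that $\Psi=0$, apart from the degenerate modes of section \ref{sec:one}.

The functions $F$ and $Q$ are absolutely continuous and satisfy Eqs.~(\ref{eq:FQ}--\ref{eq:BC}). Since $D$ vanishes linearly at $x=\mu$ and $\Psi=Q/D$ is square integrable, $Q(\mu)=0$. If $\mu\le a/2$, put $y=\mu$, so that $Q(y)=0$. If $\mu>a/2$, put $y=|\mu-a|\le a/2$. Then $F(y)=0$, because $Q(\mu)=-F(\mu-a)$.

{\em A solution of Eq.~\eqref{eq:SL} with $F(y)=Q(y)=0$ vanishes on $[y,a/2]$.} Indeed, if $y<a/2$, one of $1/D$ and $W$ is bounded on $(y,a/2]$, and the other is $O(1/(x-y))$. Calling the two components $U$ and $V$ in the suitable order, we have $|U'|\le C|V|$ and $|V'|\le C|U|/(x-y)$. Hence $|V'(x)|\le C^2\max_{[y,x]}|V|$, and Gr\"onwall's inequality gives $V=U=0$.

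There are now three cases.

(i) {\em $a\ge1$ and $\mu=\epsilon$.} The solution \eqref{eq:outS} also has $Q(y)=0$, with $F(y)\ne0$. By the uniqueness just proved, $(F,Q)$ is $c$ times this solution on $[\epsilon,a/2]$. If $c\neq0$, Eq.~\eqref{eq:BC} requires $p=+1$. Equation \eqref{eq:shift} then gives $\Psi=c$ outside the plateau. For $a>1$ these are the modes of section \ref{sec:one}. For $a=1$ the plateau is a point, and the zero mean forces $\Psi=0$.

(ii) {\em $\mu=a$.} Here $a\le1$, $y=0$ and $F(0)=0$. The pair $(x,D(x))$ solves Eq.~\eqref{eq:SL}, with $D(0)\ne0$, so $(F,Q)=c\,(x,D)$. As in case (i), $\Psi=c$, now on the whole box. Hence $\Psi=0$.

(iii) {\em All other values of $\mu$.} Here $y>0$, and it suffices to show that $F=0$ on $[0,y]$. Indeed, $Q=DF'$ then vanishes there too, and uniqueness gives $\Psi=0$. If $\mu>a$, then $a<1$ and $y=\xi\le\epsilon$, and \eqref{eq:nozero} applies since $F'=Q/h$ is continuous. If $\mu<a$, then $D\ge0\ge W$ on $(0,y)$, and $FQ$ vanishes at both ends, so
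\[
0=\int_0^y(FQ)'\,dx=\int_0^y\left(DF'^2+|W|F^2\right)dx .
\]
For $a\le1$ we have $W<0$ on $(0,y)$, so $F=0$. For $a>1$ we have $\mu>\epsilon$, so $D>0$ on $(0,y)$ and $F$ is constant. This constant is zero, because either $F(y)=0$, or $y=\mu>\epsilon$ and $W<0$ on $(\epsilon,y)$.

\end{document}
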